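# Mean field system with bounded controls: the expanding plateau of radial equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the second order mean field game system on $\mathbb R^d$, $d\ge2$, with the Hamiltonian $H(q)=a|q|$, a local $C^2$ coupling $F$ with $F'>0$ on $[0,\infty)$, and no terminal cost. The optimal feedback is undetermined where the gradient of the value function vanishes, and we ask how large this set is. For every bounded radial initial density with finite first moment, we prove that, after a time independent of the horizon, the density and the value function are exactly constant in space on the ball $|x|\le at-\sqrt t\,(\log t)^4$. All but a vanishing fraction of the players are then indifferent between all controls. For long horizons, the optimal control is not unique, and the system has no solution if the subdifferential of $H$ is replaced by a single-valued selection. Without radial symmetry, we prove that the density approaches the uniform distribution on the ball of radius $at$, in a time-integrated $L^2$ sense.

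**Keywords:** mean field game, Fokker–Planck equation, free boundary, singular control, dead core.

**MSC Codes:** 35Q89, 49N80, 35R35, 35B40.

## 1. Introduction

The subject of this work is the mean field game system

$$
\begin{aligned}
&\rho_t-\nu\Delta\rho+\operatorname{div}(\rho u)=0,\quad u\in H_q(\nabla p)&&\text{in }Q_T=(0,T)\times\mathbb R^d,\\
&p_t+\nu\Delta p+a|\nabla p|=F(\rho)&&\text{in }Q_T,\\
&\rho(0)=\rho_0,\quad p(T)=0&&\text{in }\mathbb R^d,
\end{aligned}\tag{1.1}
$$

where $\nu,a>0$, $F$ is increasing and $H_q$ is the subdifferential of $H(q)=a|q|$. The inclusion means that $|u|\le a$ and $u\cdot\nabla p=a|\nabla p|$. In the framework of Lasry and Lions [10] and Huang, Malhamé and Caines [8], each player steers the process

$$
dX_t=u(t,X_t)\,dt+\sqrt{2\nu}\,dW_t,\qquad |u|\le a,\tag{1.2}
$$

so as to minimize $\mathbb E\int_0^TF(\rho(t,X_t))\,dt$. At equilibrium, $\rho(t)$ is the density of $X_t$ and $-p$ is the value function. Thus motion is free up to the speed $a$, and the players pay only for congestion. System (1.1) is also the optimality system of the problem

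$$
\operatorname{Min}\Big\{\int_{Q_T}g(\rho^u)\,dt\,dx;\ |u|\le a\Big\},\qquad g(r)=\int_0^rF(s)\,ds,\tag{1.3}
$$

where $\rho^u$ solves the Fokker–Planck equation with drift $u$.

Barbu [3] used such control problems to treat systems with multivalued $H_q$ on $\mathbb R^d$. He pointed out that $H(q)=a|q|$ leads to a parabolic problem with the free boundary $\{\nabla p=0\}$. Off this set the players move at full speed, and on it they are indifferent. Is the set thin, like the switching surface of a bang-bang control, or does it carry a sizable part of the population?

Little seems to be known about this. In the first order minimal-time games of Mazanti and Santambrogio [11], the optimal trajectories avoid the set. For second order minimal-time games, Ducasse, Mazanti and Santambrogio [6, Remark 3.2] note that it might a priori have positive measure. The closest result we know is an example of Osborne and Smears [15, Section 3.3]. It is a stationary one-dimensional problem in which the value function is constant on an interval, and whose $x$-dependent coupling is built from the intended solution. Nonuniqueness of the drift is discussed in [16].

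Spreading and free boundaries have also been studied for the quadratic Hamiltonian in one dimension, formally in [4] and rigorously for $\nu=0$ in [5], [13], [14]. In the latter works the free boundary is the edge of the support, which disappears when $\nu>0$.

The main result, Theorem 3.2, concerns $d\ge2$, $C^2$ couplings with $F'>0$, and bounded radial $\rho_0$ with finite first moment. It says that the set $\{\nabla p=0\}$ eventually contains almost the whole population. On a ball of radius $at-\sqrt t\,(\log t)^4$, both $\rho(t)$ and $p(t)$ are exactly constant. Up to the logarithm, the distance to the sphere $|x|=at$ is the size of the Brownian fluctuations. No smallness or monotonicity of $\rho_0$ is required, and $\nu>0$ is arbitrary.

The proof has three steps.

1° The density is close to the uniform density on $B_{at}$. This step needs no symmetry. It adapts McCann's transport proof of the Brunn–Minkowski inequality [12].

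2° The velocity $x/t$ of this profile has norm less than $a$ inside $B_{at}$, while $|u|=a$ wherever $\nabla p\ne0$. We turn this discrepancy into local energy estimates which force $\nabla p=0$ in a wide shell. One of them localizes the known second order estimate for monotone games (see, e.g., [7]). Deducing exact vanishing from a superlinear energy inequality follows the local energy method [1].

3° The region enclosed by the shell becomes flat in finite time, by the Lasry–Lions duality identity [10] and an extinction argument.

**Notation.** We denote by $|\cdot|_m$ the norm of $L^m=L^m(\mathbb R^d)$, by $H^k$ the Sobolev spaces on $\mathbb R^d$, and by $\mathcal P$ the set of probability densities. The ball of radius $r$ centered at $0$ is $B_r$, and $w^\pm=\max(\pm w,0)$. The positive constants $c,C$ may depend on $d,a,\nu,F,\rho_0$, but never on $T$.

## 2. The controlled Fokker–Planck equation

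The following hypotheses are in force throughout.

(i) $d\ge2$, $F\in C^2([0,\infty))$, $F(0)=0$, and $F'>0$ on $[0,\infty)$.

(ii) $\rho_0\in\mathcal P\cap L^\infty$ and $\int|x|\rho_0\,dx<\infty$.

The model case is $F(\rho)=\rho$. Let $\mathcal U$ be the set of measurable fields on $Q_T$ with $|u|\le a$. For $u\in\mathcal U$, the Fokker–Planck equation with datum $\rho_0$ has a unique solution

$$\rho^u\in L^2(0,T;H^1)\cap W^{1,2}([0,T];H^{-1}),$$

and $\rho^u(t)\in\mathcal P$ is the density of the weak solution of (1.2); see [3, Sections 1 and 2]. By [2], $\rho^u$ is continuous for $t>0$, and the fundamental solution is at most $C\tau^{-d/2}e^{-|x-x'|^2/(C\tau)}$ for time lags $\tau\le1$. This and the energy estimate give

$$
0\le\rho^u\le M,\qquad\int_0^t|\nabla\rho^u(s)|_2^2\,ds\le C(1+t),\tag{2.1}
$$

with $M$ independent of $u$ and $T$. Note that $c\le F'\le C$ on $[0,M]$.

A *solution* of (1.1) is a pair $(\rho,p)$ such that $p\in L^2(0,T;H^2)\cap W^{1,2}([0,T];L^2)$ solves the backward equation and $\rho=\rho^u$ for some $u\in H_q(\nabla p)$. The hypotheses of [3] require $g$ to be integrable in $x$, so we include a proof of existence.

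**Proposition 2.1.** *System (1.1) has a unique solution $(\rho,p)$, and $\rho$ is the unique optimal state of (1.3). If $\rho_0$ is radial, then $\rho,p$ are radial and $u$ can be chosen radial. The functions $p,\nabla p$ are continuous, $p\in L^2(0,T;H^3)$ and $p_t\in L^2(0,T;H^1)$. Moreover,*

$$
-\int\rho(s)p(s)\,dx=\int_s^T\!\!\int\rho F(\rho)\,dx\,dt,\tag{2.2}
$$

$$
0\le-p(s,x)\le\int_s^T\big(e^{\nu(t-s)\Delta}F(\rho(t))\big)(x+(t-s)v)\,dt,\qquad v\in\mathbb R^d,\ |v|\le a,\tag{2.3}
$$

$$
|p|\le C,\qquad\int_0^t\!\!\int_{B_R}(|\nabla p|^2+|D^2p|^2)\,dx\,ds\le C(1+t)R^d,\qquad R\ge1.\tag{2.4}
$$

*Proof.* The pairs $(\rho^u,u\rho^u)$, $u\in\mathcal U$, form a bounded closed convex subset of $(L^2(Q_T))^{1+d}$. On it, the cost is continuous and strictly convex in $\rho$. Hence there is a unique optimal state $\rho=\rho^u$, characterized by

$$\int_{Q_T}F(\rho)(\rho^v-\rho)\ge0,\qquad\forall v\in\mathcal U.$$

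Given any state $\rho=\rho^u$, the backward equation has a unique solution $p$, by the contraction principle. For $v\in\mathcal U$, duality gives

$$
-\int\rho^v(s)p(s)\,dx=\int_s^T\!\!\int\rho^v\big(F(\rho)-a|\nabla p|+v\cdot\nabla p\big)\,dx\,dt.\tag{2.5}
$$

Therefore

$$
\int_{Q_T}F(\rho)(\rho^v-\rho)=\int_{Q_T}\rho^v(a|\nabla p|-v\cdot\nabla p)-\int_{Q_T}\rho\,(a|\nabla p|-u\cdot\nabla p).
$$

The first integral on the right is nonnegative and vanishes for a suitable $v$. Thus $\rho$ is optimal if and only if $u\in H_q(\nabla p)$ a.e. on $\{\rho>0\}$. Since $u$ can be changed freely on $\{\rho=0\}$, existence and uniqueness follow, and (2.5) gives (2.2). For radial data, uniqueness shows that $\rho,p$ are radial, and we average $u$ over $O(d)$.

The Sobolev regularity holds because $F(\rho)-a|\nabla p|\in L^2(0,T;H^1)$. The linear equation $p_t+\nu\Delta p+u\cdot\nabla p=F(\rho)$ has bounded coefficients and a bounded nonnegative right side. Hence $p\le0$, and $p,\nabla p$ are continuous [9]. For constant $v$ with $|v|\le a$ we have $p_t+\nu\Delta p+v\cdot\nabla p\le F(\rho)$, and Duhamel's formula gives (2.3).

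Average (2.3) over $v\in B_a$. Since $F(\rho(t))$ is bounded in $L^1\cap L^\infty$, we get

$$|p|\le C\int_0^\infty\min(1,\tau^{-d})\,d\tau\le C.$$

Finally, extend $p$ and $F(\rho)$ by zero for $t>T$. Summing the local $L^2$ estimates for the linear equation over unit cylinders gives the rest of (2.4). $\square$

## 3. The main results

We set

$$\bar h(t)=|B_{at}|^{-1},\qquad\bar\rho(t,x)=\bar h(t)\mathbf 1_{B_{at}}(x).$$

Note that $|\bar\rho(t)|_2^2=\bar h(t)$ is of order $t^{-d}$.

**Theorem 3.1.** *Under hypotheses (i), (ii), there are $C,s_0>1$, independent of $T$, such that*

$$
\int_s^T|\rho(t)-\bar\rho(t)|_2^2\,dt\le C\int_s^Tt^{-d-\frac12}(\log t)^{\frac12}\,dt,\qquad s_0\le s\le T.\tag{3.1}
$$

**Theorem 3.2.** *Assume (i), (ii), and let $\rho_0$ be radial. Set $R(t)=at-\sqrt t\,(\log t)^4$. There is $t_*$, independent of $T$, with the following property. If $T>t_*$, then there is a Lipschitz function $h$ on $[t_*,T]$ such that*

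$$
\rho(t,x)=h(t),\qquad p(t,x)=-\int_t^TF(h(s))\,ds,\qquad t_*\le t\le T,\ |x|\le R(t),\tag{3.2}
$$

$$
|h(t)/\bar h(t)-1|\le t^{-1/2}(\log t)^4\le\tfrac12,\qquad t_*\le t\le T.\tag{3.3}
$$

In particular, the set $\{\nabla p(t)\ne0\}$ carries a mass at most $Ct^{-1/2}(\log t)^4$. The radius is asymptotically exact: since the total mass is one, $\rho(t)$ cannot be constant on a centered ball of radius larger than $at+C\sqrt t\,(\log t)^4$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $T\ge2t_*$ and $\Omega=\{t_*<t<T,\ |x|<R(t)\}$.*

*(a) Every radial optimal control satisfies $u=-h'x/(dh)$ and $|u|\le a|x|/R(t)<a$, a.e. in $\Omega$.*

*(b) Problem (1.3) has infinitely many optimal controls, although $g$ is strictly convex.*

*(c) System (1.1) has no solution if $H_q$ is replaced by a single-valued selection $\mathbb R^d\to\mathbb R^d$.*

*Proof.* Every optimal control satisfies $h'+h\operatorname{div}u=0$ in $\Omega$. The only bounded radial solution is $u=-h'x/(dh)$, and the constraint $|u|\le a$ in $B_{R(t)}$ gives (a). Adding to this control a sufficiently small divergence-free field in $C_0^\infty(\Omega)$ preserves the constraint and the state, which gives (b). A single-valued selection would make $u$ constant in $\Omega$, so that $h'=0$. But (3.3) gives $h(2t_*)<h(t_*)$. $\square$

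**Remark 3.4.** By (b), the uniqueness of the optimal control asserted in [3, Theorem 3.2] does not extend to couplings independent of $x$.

**Remark 3.5.** We do not know whether Theorem 3.2 holds without symmetry. For every $\vartheta>0$, the functions $\rho=1$, $p=F(1)t+\vartheta(x_1-at)$, $u=ae_1$ solve the two equations locally. Thus a constant density and a small $\nabla p$ do not by themselves force $\nabla p=0$.

Dilating $x$ and multiplying $p$ by a positive constant preserves the form of (1.1) and the hypotheses. In the proofs we therefore take $a=1$ and $F'(0)=1$.

## 4. Proof of Theorem 3.1

Let $\ell(r)=(|B_1|r)^{-1/d}$ be the inverse function of $\bar h$, and set

$$\psi(r)=\frac{2g(r)}r,\qquad E(t)=2\int g(\rho(t))\,dx=\int\rho(t)\,\psi(\rho(t))\,dx.$$

The function $E$ is continuous, and $0<E\le\psi(M)$. On $(0,M]$, $\psi$ is increasing, $\psi(r)\ge cr$ and $\psi(r)=r+O(r^2)$. Hence there is a constant $\tau_0>0$ with

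$$
|\ell(\psi(r))-\ell(r)|\le\tau_0/2,\qquad0<r\le M.\tag{4.1}
$$

**Lemma 4.1.** *For $0\le s<T$,*

$$
\int_s^TE(t)\,dt\le\Psi(s,\ell(E(s))),\qquad\text{where}\quad\Psi(s,\lambda)=\int_0^{T-s}\bar h\big(\lambda+(\tau-\tau_0)^+\big)\,d\tau.
$$

*Proof.* We use two facts from [12]. Given $f_0,f_1\in\mathcal P$, there is a convex function $\varphi$ whose gradient pushes $f_0$ to $f_1$. For every such $\varphi$, one has $f_0=f_1(\nabla\varphi)\det D^2\varphi$, $f_0$-a.e., where $D^2\varphi$ is the Alexandrov Hessian.

Let $\nabla\varphi$ push $\rho(s)$ to the uniform density on $B_1$. Then $|\nabla\varphi|\le1$ and $(\det D^2\varphi)^{1/d}=1/\ell(\rho(s))$, $\rho(s)$-a.e. The map $\Phi_\tau(x)=x+\tau\nabla\varphi(x)$ does not decrease distances, so it pushes $\rho(s)$ to a density $\sigma_\tau$. By Minkowski's determinant inequality,

$$
\ell(\sigma_\tau\circ\Phi_\tau)=\ell(\rho(s))\det(I+\tau D^2\varphi)^{1/d}\ge\ell(\rho(s))+\tau.
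$$

Put $\theta=(\tau-\tau_0)^+$. By (4.1) and the monotonicity of $\psi$,

$$\ell(\psi(\sigma_\tau\circ\Phi_\tau))\ge\ell(\psi(\rho(s)))+\theta.$$

The function $r\mapsto\bar h(\ell(r)+\theta)$ is concave, since its derivative is $(1+\theta/\ell(r))^{-d-1}$. Jensen's inequality yields

$$
2\int g(\sigma_\tau)\,dx=\int\rho(s)\,\psi(\sigma_\tau\circ\Phi_\tau)\,dx\le\bar h\big(\ell(E(s))+\theta\big).\tag{4.2}
$$

Now take $v=\nabla\varphi(x)$ in (2.3), integrate against $\rho(s)$, and use (2.2). With $\tilde\sigma(t)=e^{\nu(t-s)\Delta}\sigma_{t-s}$, we get

$$\int_s^T\!\!\int F(\rho)(\tilde\sigma-\rho)\,dx\,dt\ge0.$$

By convexity of $g$,

$$\int_s^T\!\!\int g(\rho)\le\int_s^T\!\!\int g(\tilde\sigma)\le\int_s^T\!\!\int g(\sigma_{t-s}),$$

and (4.2) completes the proof. $\square$

*Proof of Theorem 3.1 (continued).* For $s<T$, define $\lambda(s)>0$ by $\Psi(s,\lambda(s))=\int_s^TE\,dt$. Since $\Psi_\lambda<0$, this is a $C^1$ function, and Lemma 4.1 gives $\lambda(s)\ge\ell(E(s))\ge c$. Set

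$$\theta=(T-s-\tau_0)^+,\qquad\mu=\min(\theta,\lambda),\qquad A=\bar h(\lambda)-\bar h(\lambda+\theta).$$

Differentiating the definition of $\lambda$, we find

$$|\Psi_\lambda|\,\lambda'=E(s)-\bar h(\lambda+\theta)\ge A.$$

Moreover, $|\Psi_\lambda|\le A+\tau_0|\bar h'(\lambda)|$ and $A\ge2^{-d-1}\mu|\bar h'(\lambda)|$. Hence

$$\lambda'\ge\frac{\mu}{\mu+C}.$$

Thus $\lambda$ is nondecreasing and $\lambda'\ge c$ for $s\le T-\tau_0-1$, so that $\lambda(s)\ge c(1+s)$ on $[0,T)$. Inserting this in the last inequality, we obtain

$$1-\lambda'(s)\le\frac C{1+s}+\frac C{1+T-s}.$$

Since $(1+T)/(1+T-s)\le1+s$, it follows that $\lambda(s)\ge s-C\log(1+s)$. For $s\ge s_0$, with $s_0$ large, we conclude that

$$
\int_s^TE\,dt\le\int_s^T\bar h\big(t-\tau_0-C\log(1+s)\big)\,dt\le\int_s^T\big(\bar h(t)+Ct^{-d-1}\log t\big)\,dt.\tag{4.3}
$$

For the lower bound, let $m(t)=\mathbb P(|X_t|>t)$. The uniform convexity of $g$ on $[0,M]$ gives, for $t\ge s_0$,

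$$
E(t)\ge\psi(\bar h)-2F(\bar h)\,m(t)+c\,|\rho(t)-\bar\rho(t)|_2^2.\tag{4.4}
$$

By (1.2), $|X_t|\le|X_0|+t+\sqrt{2\nu}\,|W_t|$. Hence, by (ii), $\mathbb P(|X_t|>t+K\sqrt{t\log t})\le Ct^{-1/2}$ for a large constant $K$. The Cauchy–Schwarz inequality in the remaining shell, where $\bar\rho=0$, gives

$$
m(t)\le C\big(t^{d-\frac12}(\log t)^{\frac12}\big)^{1/2}|\rho(t)-\bar\rho(t)|_2+Ct^{-1/2}.
$$

Since $F(\bar h)\le Ct^{-d}$ and $\psi(\bar h)\ge\bar h-Ct^{-2d}$, (4.4) and Young's inequality imply

$$
c\,|\rho(t)-\bar\rho(t)|_2^2\le E(t)-\bar h(t)+Ct^{-d-\frac12}(\log t)^{\frac12}.
$$

Together with (4.3), this proves (3.1). $\square$

## 5. Proof of Theorem 3.2

Fix $\kappa\in(0,\frac1{16}]$, to be chosen at the end. Up to and including Lemma 5.4, constants may depend on $\kappa$, but not on the large time $t_0\le T$ at which we examine the solution.

Replace $\rho,p,u$ by

$$t_0^d\rho(t_0t,t_0x),\qquad t_0^{d-1}p(t_0t,t_0x),\qquad u(t_0t,t_0x),$$

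keeping the same notation. The new functions solve (1.1) with horizon $S=T/t_0\ge1$, viscosity $\varepsilon=\nu/t_0$, and coupling $f(\rho)=t_0^dF(t_0^{-d}\rho)$. Along the solution, $c\le f'(\rho)\le C$. The functions $\bar h,\bar\rho$ are unchanged. We always assume that $\varepsilon$ is sufficiently small, and set

$$
\Lambda=\log\frac1\varepsilon,\qquad b=K\sqrt{\varepsilon\Lambda},\qquad\delta=\sqrt\varepsilon\,\Lambda^{15/4},\qquad\gamma=(b/\delta)^{1/3}\le C\Lambda^{-13/12}.
$$

Here $K$ is fixed so that $\mathbb P(\sqrt{2\varepsilon}\,|W_t|>b/2)\le\varepsilon$ for $t\le3$. Theorem 3.1 gives

$$
\int_s^S|\rho(t)-\bar\rho(t)|_2^2\,dt\le Cb\min(1,S-s),\qquad\tfrac14\le s\le\min(2,S).\tag{5.1}
$$

Let $m(t,y)$ and $\bar m(t,y)$ be the masses of $\rho(t)$ and $\bar\rho(t)$ in $\{|x|>t-y\}$.

**Lemma 5.1.** *For $\frac12\le t\le\min(2,S)$ and $b\le y\le t$,*

$$|m(t,y)-\bar m(t,y)|\le Cb^{1/3}y^{2/3}.$$

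*Proof.* Let $\tau=\frac14(b/y)^{1/3}$. By (5.1), there are $t_-\in[t-\tau,t]$ and $t_+\in[t,\min(t+\tau,S)]$ such that

$$|\rho(t_\pm)-\bar\rho(t_\pm)|_2^2\le Cb/\tau.$$

(If $t+\tau>S$, average over $[t,S]$. If $t=S$, let $s\uparrow S$ in (5.1).)

Since $|u|\le1$, the quantity $t-|X_t|$ can decrease over a time interval by at most the norm of the noise increment. Therefore

$$m(t_+,y-b)-\varepsilon\le m(t,y)\le m(t_-,y+b)+\varepsilon.$$

Since $\mathbb E|X_0|\le C\varepsilon$, we also have $m(t_\pm,-b)\le C\varepsilon/b+\varepsilon\le Cb$. The shell $\{t_\pm-(y\mp b)<|x|<t_\pm+b\}$ has measure at most $Cy$, so

$$|m(t_\pm,y\mp b)-\bar m(t_\pm,y\mp b)|\le C(yb/\tau)^{1/2}+Cb.$$

Finally, the formula $\bar m(t,y)=1-((1-y/t)^+)^d$, valid for $y\ge0$, gives

$$|\bar m(t_\pm,y\mp b)-\bar m(t,y)|\le C(b+y\tau).$$

Each of these errors is at most $Cb^{1/3}y^{2/3}$. $\square$

From now on, $r=|x|$, $\omega=x/r$ and $y=t-r$. Write $\nabla p=w\omega$ and $u=z\omega$, so that $z=\pm1$ on $\{\pm w>0\}$. We set

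$$
D_\pm=\partial_t\pm\partial_r,\qquad L=\Delta-\frac{d-1}{r^2},\qquad N(t,r)=\frac1{|\partial B_r|}\int_{B_r}(\rho(t)-\bar h(t))\,dx.
$$

Then $\operatorname{div}(N\omega)=\rho-\bar h$ and $LN=\rho_r$. Differentiating the backward equation in $r$, and integrating the forward equation over $B_r$, we get

$$
w_t+\varepsilon Lw+|w|_r=f'(\rho)\rho_r,\tag{5.2}
$$

$$
N_t-\varepsilon LN+z\operatorname{div}(N\omega)=-\bar h\,(z-r/t).\tag{5.3}
$$

Since $|\partial B_r|N=\bar m-m$ for $r\le t$, Lemma 5.1 yields

$$
|N|\le C\gamma y\quad\text{in}\quad\mathcal D=\big\{\tfrac12\le t\le\min(2,S),\ r\ge\tfrac\kappa4,\ y\ge\delta\big\}.\tag{5.4}
$$

Finally, put

$$
e_\pm=\tfrac12(w^\pm)^2,\qquad G_\pm=\varepsilon\Big(|\partial_rw^\pm|^2+\frac{d-1}{r^2}(w^\pm)^2\Big)\pm w^\pm f'(\rho)\rho_r.
$$

In Lemmas 5.2–5.4, integrals are taken with respect to $dt\,dx$ unless stated otherwise.

**Lemma 5.2.** *Let $\zeta\ge0$ be smooth and radial, with compact support in $(0,S]\times(\mathbb R^d\setminus\{0\})$. Then*

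$$
\int\zeta\Big(f'(\rho)\rho_r^2+\frac{d-1}{r^2}\rho|w|\Big)\le-\int\rho_r\big(w^+D_+\zeta-w^-D_-\zeta+\varepsilon w\Delta\zeta+2\varepsilon w_r\zeta_r\big),\tag{5.5}
$$

$$
\int\zeta G_\pm=\int e_\pm\Big(\varepsilon\Delta\zeta-D_\pm\zeta\mp\frac{d-1}r\zeta\Big),\tag{5.6}
$$

$$
\int\zeta\,\bar h\Big(\pm1-\frac rt\Big)e_\pm=\int N\big(\zeta G_\pm+e_\pm(D_\pm\zeta+\varepsilon L\zeta)+2\varepsilon\zeta_r\,\partial_re_\pm\big).\tag{5.7}
$$

*Proof.* No terms arise at $t=S$, because $w(S)=0$.

Let $\xi=\zeta w$. By Proposition 2.1, $\operatorname{div}(\xi\omega)$ belongs to $L^2(0,S;H^1)\cap W^{1,2}([0,S];H^{-1})$, and its gradient is $(L\xi)\omega$. Testing the forward equation with it gives

$$\int\rho_r(\xi_t+\varepsilon L\xi)=\int\rho z\,L\xi.$$

We have $z=\operatorname{sign}\xi$ where $\xi\ne0$, and $\Delta\xi=0$ a.e. where $\xi=0$. Kato's inequality $\operatorname{sign}(\xi)\Delta\xi\le\Delta|\xi|$, tested with $0\le\rho(t)\in H^1$, gives

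$$\int\rho z\,L\xi\le-\int\rho_r(\zeta|w|)_r-\int\frac{d-1}{r^2}\zeta\rho|w|.$$

On the other hand, by (5.2),

$$\xi_t+\varepsilon L\xi=\zeta\big(f'(\rho)\rho_r-|w|_r\big)+w\zeta_t+\varepsilon w\Delta\zeta+2\varepsilon w_r\zeta_r.$$

The terms containing $\zeta\rho_r|w|_r$ cancel, and (5.5) follows.

Away from $r=0$, the functions $w$ and $N$ of $(t,r)$ have one time derivative and two space derivatives in $L^2_{\rm loc}$. In one space dimension this implies $w\in L^\infty_{\rm loc}$ and $w_r\in L^4_{\rm loc}$, so $e_\pm$ has the same regularity. Multiplying (5.2) by $\pm w^\pm$, we obtain

$$D_\pm e_\pm+\varepsilon\Delta e_\pm=G_\pm\quad\text{a.e.}\tag{5.8}$$

Testing with $\zeta$ gives (5.6).

Next multiply (5.3) by $\zeta e_\pm$, and recall that $z=\pm1$ where $e_\pm\ne0$. Moving all derivatives off $N$, we get

$$\int\zeta\,\bar h\Big(\pm1-\frac rt\Big)e_\pm=\int N\,(D_\pm+\varepsilon L)(\zeta e_\pm).$$

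By (5.8), this is (5.7). $\square$

Every term on the right of (5.7) contains the small factor $N$, while the left side contains the difference between the full velocity $\pm1$ and $r/t$. This is the source of the next estimate.

**Lemma 5.3.** *Let $\mathcal D'=\{\frac34\le t\le\min(\frac32,S),\ r\ge\frac\kappa2,\ y\ge2\delta\}$. For every $n\in\mathbb N$ there is $\varepsilon_n>0$, independent of $S$, such that*

$$\int_{\mathcal D'}(w^2+w_r^2+\rho_r^2)\le\varepsilon^n\qquad\text{if }\varepsilon\le\varepsilon_n.$$

*Proof.* Choose $\eta=\chi_1(t)\chi_2(r)\chi_3(y/\delta)$, with fixed smooth cutoffs $0\le\chi_i\le1$, supported in $\mathcal D$ and equal to $1$ on $\mathcal D'$. Since $D_+y=0$,

$$|D_+\eta|\le C,\qquad|\eta_t|+|\eta_r|\le C/y,\qquad|\Delta\eta|\le C/y^2.$$

Let $k=\lceil n'\Lambda\rceil$, where the constant $n'$ will be chosen below. As $\varepsilon\to0$, we have $k\to\infty$, $\gamma k\to0$ and $k\sqrt\varepsilon/\delta\to0$. Put

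$$\tilde\zeta=\eta^k+2^{-k}\mathbf 1_{\mathcal D},\qquad\beta_+=1,\qquad\beta_-=1/y.$$

Then $\eta^{k-2}\le4\tilde\zeta$, and $\beta_\pm\ge\frac12$ in $\mathcal D$. For $\zeta=\eta^ky^{-j}$, $j=0,1,2$, it follows that

$$
|D_\pm\zeta|\le Ck\beta_\pm\tilde\zeta y^{-j},\qquad\sqrt\varepsilon\,|\zeta_r|+\varepsilon|\Delta\zeta|\le C\tilde\zeta y^{-j},\tag{5.9}
$$

with $C$ independent of $k$. Define

$$
A_1=k^2\sum_\pm(\beta_\pm w^\pm)^2,\qquad A_2=k\varepsilon\sum_\pm\beta_\pm|\partial_rw^\pm|^2,
$$

$$
Y=\int\tilde\zeta\,(A_1+A_2+\rho_r^2),\qquad Y_0=2^{-k}\int_{\mathcal D}(A_1+A_2+\rho_r^2).
$$

Take $\zeta=\eta^k$ in (5.5), and $\zeta=k\eta^k\beta_\pm$ in (5.6). By (5.9),

$$
\int\eta^k\rho_r^2\le C\int\tilde\zeta\,|\rho_r|\big(A_1^{1/2}+k^{-1/2}A_2^{1/2}\big),\qquad\int\eta^kA_2\le C\int\tilde\zeta\big(A_1^{1/2}|\rho_r|+A_1\big).\tag{5.10}
$$

Now take $\zeta=k^2\eta^k\beta_\pm/y$ in (5.7). In $\mathcal D$, the factor $\pm1-r/t$ has constant sign, and $|\pm1-r/t|/y\ge\beta_\pm/2$. Writing $v=w^\pm$ and $\beta=\beta_\pm$, we get from (5.4) and (5.9)

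$$
k^2\int\eta^k\beta^2v^2\le C\gamma k^2\int\tilde\zeta\beta\big(\varepsilon v_r^2+v|\rho_r|+k\beta v^2+\sqrt\varepsilon\,v|v_r|\big)\le C\gamma kY.
$$

Hence $\int\tilde\zeta A_1\le C\gamma kY+Y_0$. Combining this with (5.10) and the Cauchy–Schwarz inequality, we find

$$Y\le Y_0+C(\gamma kY+Y_0)^{1/2}Y^{1/2}+Ck^{-1/2}Y.$$

For small $\varepsilon$ this implies $Y\le CY_0$.

By (2.1) and (2.4), after rescaling, $\int_{\mathcal D}(w^2+w_r^2+\rho_r^2)\le\varepsilon^{-C}$. Also $k^2$ and $y^{-2}$ are at most $1/\varepsilon$ in $\mathcal D$. Thus the integral in the statement is at most $2^{-k}\varepsilon^{-C}\le\varepsilon^{n'\log2-C}$, with $C$ independent of $n'$. It remains to take $n'$ large. $\square$

**Lemma 5.4.** *If $\varepsilon$ is small enough, independently of $S$, then $\rho(1,\cdot)$ and $p(1,\cdot)$ are constant on $\{\kappa\le r\le1-4\delta\}$.*

*Proof.* Fix $r_0\in[\kappa,1-4\delta]$ and put $l_0=\kappa(1-r_0)/4\ge\kappa\delta$. For $l_0/2\le l\le l_0$, let

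$$
U_l=\{|t-1|<l,\ t<S,\ |r-r_0|<l\},\qquad\mathcal E(l)=\int_{U_l}(w^2+w_r^2+\rho_r^2).
$$

Then $U_l\subset\mathcal D'$, so we may assume $\mathcal E(l_0)\le1$. Let $l_0/2\le l'<\lambda_2<\lambda_1<l\le l_0$ be equally spaced, and write $\mathcal E=\mathcal E(l)$. We denote by $\Gamma$ various factors of the form $C(\varepsilon(l-l'))^{-C}$.

Take a cutoff $\chi(t,r)$ equal to $1$ on $U_{\lambda_1}$ and vanishing, for $t<S$, outside $U_l$. By (5.2), the function $(\chi w)_t+\varepsilon(\chi w)_{rr}$ has $L^2(dt\,dr)$ norm at most $\Gamma\mathcal E^{1/2}$, and $\chi w$ vanishes at the final time. The one-dimensional heat kernel with viscosity $\varepsilon$ has norm $C\varepsilon^{-1/4}$ in $L^2((0,1)\times\mathbb R)$. Duhamel's formula gives

$$\sup_{U_{\lambda_1}}|w|\le\Gamma\mathcal E^{1/2}.\tag{5.11}$$

Since $d\ge2$, (5.5) with $\zeta=\chi$ gives

$$\int_{U_{\lambda_1}}\rho|w|\le\Gamma\mathcal E.\tag{5.12}$$

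In $U_{l_0}$ we have $\delta\le y\le Cl_0$. By Lemma 5.1, the mean of $\rho(t)$ over $\{|r-r_0|<l_0/2\}$ is therefore at least $\bar h(t)-C\gamma\ge c$. Consequently, in $U_{\lambda_1}$,

$$\rho(t,r)\ge c-\int_{r_0-\lambda_1}^{r_0+\lambda_1}|\rho_r(t,r')|\,dr'.$$

Multiply by $|w|$ and integrate. By (5.12) and the Cauchy–Schwarz inequality, $\int_{U_{\lambda_1}}|w|\le\Gamma\mathcal E$. With (5.11), this yields

$$\int_{U_{\lambda_1}}w^2\le\Gamma\mathcal E^{3/2}.$$

Applying (5.6) for both signs, and then (5.5), with nested cutoffs, we get

$$
\int_{U_{\lambda_2}}w_r^2\le\Gamma\int_{U_{\lambda_1}}(w^2+|w||\rho_r|)\le\Gamma\mathcal E^{5/4},
$$

$$
\int_{U_{l'}}\rho_r^2\le\Gamma\int_{U_{\lambda_2}}|\rho_r|(|w|+|w_r|)\le\Gamma\mathcal E^{9/8}.
$$

Thus $\mathcal E(l')\le\Gamma\mathcal E(l)^{9/8}$. For $l_j=l_0(1+2^{-j})/2$ we obtain

$$\mathcal E(l_{j+1})\le(2^j/\varepsilon)^{C_0}\,\mathcal E(l_j)^{9/8},$$

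with $C_0$ independent of $j,\varepsilon,r_0,S$. By Lemma 5.3, $\mathcal E(l_0)\le(2^{-8}\varepsilon)^{8C_0}$ for small $\varepsilon$. Induction then gives $\mathcal E(l_j)\le2^{-8C_0j}\mathcal E(l_0)$, and so $\mathcal E(l_0/2)=0$.

By continuity, $\rho(1,\cdot)$ and $p(1,\cdot)$ are constant near $r_0$. Since $r_0$ is arbitrary, the lemma follows. $\square$

*Proof of Theorem 3.2 (continued).* We return to the unscaled variables and set

$$R_1(t)=t-4\sqrt{\nu t}\,\big(\log(t/\nu)\big)^{15/4}.$$

By Lemma 5.4, there is $t_\kappa\ge1$, independent of $T$, such that

$$
\rho(t,x)=h(t),\qquad p(t,x)=\bar p(t),\qquad t_\kappa\le t\le T,\quad\kappa t\le|x|\le R_1(t),\tag{5.13}
$$

for some continuous functions $h,\bar p$. Increasing $t_\kappa$, we have $R_1(t)\ge3t/4$ and, by Lemma 5.1, $\bar h/2\le h\le2\bar h$. The backward equation gives $\bar p'=F(h)$ and $\bar p(T)=0$.

From here on, $c$ and $C$ do not depend on $\kappa$. For $t$ near a given $t'$, test the forward equation with $\chi(x/t')$, where $\chi\ge0$ is a fixed nonzero smooth function supported in $\{\frac14<|x|<\frac12\}$. This shows that $h$ is Lipschitz and

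$$|h'|\le Ch/t.\tag{5.14}$$

Define $\sigma=\rho-h$ and $\pi=p-\bar p$ for $|x|\le t/2$, and extend them by zero. By (5.13), they are supported in $\{|x|\le\kappa t\}$, and

$$
\pi_t+\nu\Delta\pi+|\nabla\pi|=F(h+\sigma)-F(h)\quad\text{in }(t_\kappa,T)\times\mathbb R^d,\qquad\pi(T)=0.\tag{5.15}
$$

We have to show that $\sigma$ and $\pi$ vanish for large $t$. Integration by parts against the field $x$ gives

$$
d\,|\phi|_1\le\kappa t\,|\nabla\phi|_1\qquad\text{for }\phi\in W^{1,1}\text{ supported in }\{|x|\le\kappa t\}.\tag{5.16}
$$

Let $Z(t)=-\int\sigma\pi\,dx$. Since $u\cdot\nabla\pi=|\nabla\pi|$, the forward equation and (5.15) give

$$-Z'=\int\sigma\big(F(h+\sigma)-F(h)\big)\,dx+h|\nabla\pi|_1-h'\int\pi\,dx.$$

By (5.14) and (5.16), for small $\kappa$,

$$-Z'\ge c\,|\sigma|_2^2+\tfrac12h|\nabla\pi|_1.\tag{5.17}$$

As $Z(T)=0$, the function $Z$ is nonnegative and nonincreasing.

We first prove that $Z$ decays quickly. Let $v=\pi^-$. Testing (5.15) with $v$ gives

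$$-\frac d{dt}|v|_2^2+|\nabla(v^2)|_1\le C|v|_2|\sigma|_2.$$

By (5.16), applied to $v^2$, and Young's inequality,

$$-\frac d{dt}|v|_2^2+\frac d{2\kappa t}|v|_2^2\le C\kappa t\,|\sigma|_2^2.$$

Hence $-(t^{-1}|v|_2^2)'\le C\kappa|\sigma|_2^2$. Integrating up to $T$ and using (5.17), we get $|v(t)|_2^2\le C\kappa tZ(t)$. Since $\sigma\ge-h$,

$$Z\le|\sigma|_2|v|_2+h|\pi|_1\le C\big(\kappa tZ\,|Z'|\big)^{1/2}+C\kappa t\,|Z'|.$$

Thus $Z\le-C_1\kappa tZ'$, with $C_1$ independent of $\kappa$. We now fix $\kappa$ so small that also $C_1\kappa\le d^{-2}$. By (2.4), $Z(t_\kappa)\le C$, and therefore

$$Z(t)\le C(t_\kappa/t)^{d^2},\qquad t_\kappa\le t\le T.\tag{5.18}$$

On the other hand, Sobolev's inequality, the bound $|\sigma|\le M$ and (5.17) give

$$Z\le|\sigma|_d\,|\pi|_{d/(d-1)}\le C|\sigma|_2^{2/d}|\nabla\pi|_1\le Ct^d|Z'|^{1+1/d}.$$

Hence $-(Z^{1/(d+1)})'\ge ct^{-d}$ as long as $Z>0$. If $Z(t)>0$ for some $t\in[2t_\kappa,T]$, integration over $(t/2,t)$ gives $Z(t/2)\ge ct^{1-d^2}$. This contradicts (5.18) once $t\ge t_*$, with $t_*$ independent of $T$.

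Thus $Z=0$ on $[t_*,T]$. By (5.17) and continuity, $\sigma=\pi=0$ there, so (3.2) holds for $|x|\le R_1(t)$.

Finally, Lemma 5.1 with $y=4\delta$ shows that the mass of $\rho(t)$ outside $B_{R_1(t)}$ is $O(t^{-1/2}(\log t)^{15/4})$. The mass inside is $h(t)|B_{R_1(t)}|$, and so

$$|h(t)/\bar h(t)-1|\le Ct^{-1/2}(\log t)^{15/4}.$$

Undoing the normalization $a=1$ replaces $R_1(t)$ by $aR_1(t)$. Since $15/4<4$, a further increase of $t_*$ gives $aR_1(t)\ge R(t)>0$ and (3.3). $\square$
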